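\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\title{Polynomial Iteration Bounds for Riemannian Trust Region Methods\\ with Exact Steps on Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

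\begin{document}
\maketitle

\begin{abstract}
We study the Riemannian trust region method for a linear objective on the strictly feasible set of an $n\times n$ semidefinite program, equipped with the affine-invariant metric.
The method has no barrier parameter, centering step, or dual iterate, and the solutions lie at infinite distance.
We assume only a strictly feasible initial point $X_0$ and the existence of a solution $Z$.
With exactly solved subproblems, the radius $1/10$, and a fourth-order correction of the usual quadratic retraction, the optimality gap shrinks by the factor $e^{-L}$, $L\ge1$, within $O(\sqrt n\,L+\sqrt{u_0L})$ iterations, where $u_0=\tr(ZX_0^{-1})$.
If $X_0$ is on the central path, this is the $O(\sqrt n\,L)$ bound of path-following methods.
With the uncorrected retraction and a radius chosen from $n$, $L$, and $u_0$, the bound is raised to the power $6/5$.
Under strict complementarity, the asymptotic rate of the corrected method is optimal, up to a constant factor, among all methods with the same step length.
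With truncated conjugate gradient steps instead of exact ones, the method converges to a nonoptimal point of a $2\times2$ problem from an open set of initial points.
The first bound also holds for every closed convex objective, provided that the objective itself is minimized over each geodesic ball.
\end{abstract}

\noindent\textbf{Keywords} Riemannian optimization $\cdot$ Trust region method $\cdot$ Interior point method $\cdot$ Semidefinite programming $\cdot$ Iteration complexity

\noindent\textbf{Mathematics Subject Classification} 65K05 $\cdot$ 90C22 $\cdot$ 90C51

\section{Introduction}

This paper is concerned with the semidefinite program (SDP)
\begin{equation}\label{prob}
\text{minimize}\quad f(X):=\ip{C}{X}\qquad\text{subject to}\quad X\in X_0+\T,\quad X\succeq0,
\end{equation}
where $\T$ is a linear subspace of the space $\Sym^n$ of symmetric matrices, $C\in\Sym^n$, and $X_0\succ0$.
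Linear inequalities and convex quadratic objectives fit this form after diagonal blocks are added.
The positive definite feasible matrices form a manifold $\M$, which is connected and complete under the affine-invariant metric.
Hence \eqref{prob} can be passed to any solver for unconstrained Riemannian optimization.
We ask whether the standard second-order solver finds the optimal value, and how fast.

Treating positive definiteness through the geometry is one of the main motivations for constrained Riemannian optimization.
Lai and Yoshise~\cite{LY} introduced primal-dual interior point methods (IPMs) on manifolds.
Obara, Okuno, and Takeda proposed a Riemannian interior point trust region method (RIPTRM)~\cite{OOTglobal}, and proved its local near-quadratic convergence when the subproblems are solved exactly and the retraction is second order~\cite{OOTlocal}.
The experiments in \cite{OOTlocal}, as well as the control applications that motivate it, involve positive definite matrices.
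Further methods appear in \cite{Tang,YO}.
These analyses concern limits that belong to the manifold.
The same holds for the logarithmic complexity bounds for strict saddle functions~\cite{GR}, while the polynomial bounds of Hirai, Nieuwboer, and Walter~\cite{HNW} require geodesic convexity.

Problem \eqref{prob} has neither property.
Unless $f$ is constant on $\M$, every solution is singular and thus lies at infinite distance, and $f$ is in general not geodesically convex.
Moreover, the Riemannian gradient and Hessian can both tend to zero at a nonoptimal boundary point.
Complexity bounds for approximate second-order stationarity~\cite{BAC} therefore give no information on the optimality gap.

Earlier work on descent in this metric suggests a negative answer.
The affine scaling method of Dikin~\cite{Dikin} moves on a straight line along the negative Riemannian gradient.
It converges for linear programs (LPs) under suitable step sizes~\cite{TM}, but Muramatsu~\cite{Mura} showed that it can fail for SDPs.
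Polynomial variants are known, and they rely on some form of centrality.
They include primal-dual affine scaling and its power series extensions~\cite{MAR,KRT}, and the methods of Chua~\cite{Chua} and of Renegar and Sondjaja~\cite{RS}, which replace the Dikin ellipsoid by a quadratic cone.
Permenter~\cite{Perm} follows the central path by geodesic updates.

The continuous gradient flow behaves better.
It traces a shifted central path, and a Bregman divergence is a Lyapunov function for it~\cite{ISC,ABB}.
The same divergence underlies the analysis of interior proximal methods~\cite{CT,AT}, and we borrow it from there.
Our observation is that this divergence is geodesically convex on $\M$, and that the exact trust region step departs from the flow on the side where the divergence decreases.

\subsection{Our Contribution}

We analyze the Riemannian trust region method (RTR)~\cite{ABG} on $\M$.
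It is the method to which RIPTRM reduces when all the constraints are part of the manifold.
Let $Z$ be a solution of \eqref{prob}, let $L\ge1$, and set
\begin{equation}\label{eq:Lambda}
u_0:=\ip{Z}{X_0^{-1}},\qquad \Lambda_L:=8\sqrt n\,L+\sqrt{8u_0L}.
\end{equation}
If $X_0$ is the analytic center or lies on the central path, then $u_0\le n$ and $\Lambda_L\le11\sqrt n\,L$.
We count the iterations needed to reduce $f(X)-f(Z)$ by the factor $e^{-L}$ and obtain the following results.
\begin{enumerate}
\item With exact steps, the constant radius $1/10$, and a fourth-order correction of the usual quadratic retraction, $\lceil10\Lambda_L\rceil$ iterations suffice (Corollary~\ref{cor:main}).
The initial point is an arbitrary point of $\M$.
No nondegeneracy, strict complementarity, uniqueness, or dual attainment is assumed.
\item With exact steps and the usual quadratic retraction itself, $O(\Lambda_L^{6/5})$ iterations suffice if the maximal radius is a small multiple of $\Lambda_L^{-1/5}$ (Theorem~\ref{thm:standard}).
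For a central initial point, unmodified RTR thus needs $O(n^{3/5}L^{6/5})$ iterations.
\item Under strict complementarity, no method with steps of bounded length converges superlinearly, and the method in item~1 attains the best linear rate for its step length up to a constant factor in the exponent (Theorem~\ref{thm:rate}).
\item With truncated conjugate gradient (tCG) steps, either retraction, and any constant radius at most $1/10$, RTR converges to a nonoptimal point of a $2\times2$ problem from an open set of initial points (Theorem~\ref{thm:tcg}).
\item For an arbitrary closed convex objective, exact minimization over geodesic balls of radius one needs at most $\lceil\Lambda_L\rceil$ iterations (Theorem~\ref{thm:ball}).
\end{enumerate}
The bound in item~1 matches the standard bound for path-following IPMs and does not improve it.
What is new, as far as we know, is that a general-purpose Riemannian method applied to the objective alone attains it.
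All our bounds count iterations in exact arithmetic.
Table~\ref{tab} places them next to earlier results.

\begin{table}[t]
\centering\small
\caption{Guarantees for related methods. The iteration bounds are given up to constant factors and for a central initial point.}\label{tab}
\medskip
\begin{tabular}{llll}
\hline
Reference & Method & Problem & Guarantee\\ \hline
\cite{OOTlocal} & RIPTRM & regular solution in $\M$ & local, near-quadratic\\
\cite{Mura} & affine scaling & SDP & can fail\\
\cite{MAR} & primal-dual affine scaling of order $q$ & LP & $(\sqrt nL)^{1+1/q}$\\
\cite{Chua,RS} & affine scaling with quadratic cones & SDP & $\sqrt nL$\\
\cite{Perm} & geodesic path following & SDP & $\sqrt nL$\\
Corollary~\ref{cor:main} & RTR, exact steps, corrected retraction & SDP & $\sqrt nL$\\
Theorem~\ref{thm:standard} & RTR, exact steps, quadratic retraction & SDP & $(\sqrt nL)^{6/5}$\\
Theorem~\ref{thm:tcg} & RTR, tCG steps & SDP & can fail\\ \hline
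\end{tabular}
\end{table}

\subsection{Paper Organization}

Section~\ref{sec:prelim} describes the geometry of $\M$, and Section~\ref{sec:method} states the algorithm and the retractions.
Section~\ref{sec:analysis} contains the iteration bounds and the local rate.
Section~\ref{sec:other} treats tCG steps and nonlinear convex problems, and Section~\ref{sec:concl} lists open questions.
The longer computations are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

For symmetric matrices, we write $\ip AB=\tr(AB)$ and $A\circ B=(AB+BA)/2$.
The symbols $\norm\cdot$, $\norm\cdot_{\op}$, and $\norm\cdot_*$ denote the Frobenius, operator, and nuclear norms.
We often use $\norm A_{\op}\le\norm A\le\norm A_*\le\sqrt n\norm A$ and $\norm{AB}_*\le\norm A\norm B$.
The feasible set of \eqref{prob} is denoted by $\F$, so that $\M=\{X\in\F: X\succ0\}$.

\subsection{Riemannian Geometry of the Strictly Feasible Set}

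We refer to \cite{Boumal} for Riemannian optimization and to \cite{Bhatia} for the positive definite cone.
The affine-invariant metric is $\ip\xi\eta_X=\tr(X^{-1}\xi X^{-1}\eta)$.
On the whole cone, it induces the distance
\[
\dist(X,Y)=\norm{\log(X^{-1/2}YX^{-1/2})},
\]
and a curve $c$ has the acceleration $c''-c'c^{-1}c'$.

We represent a tangent vector $\xi\in\T$ at $X\in\M$ by $V=X^{-1/2}\xi X^{-1/2}$.
The tangent space then becomes $\T_X:=X^{-1/2}\T X^{-1/2}$ with the Frobenius inner product.
Let $P=P_X$ be the orthogonal projector from $\Sym^n$ onto $\T_X$.
A retraction can be written as
\[
R_X(V)=X^{1/2}\bigl(I+W(V)\bigr)X^{1/2},\qquad W(V)\in\T_X.
\]
The acceleration in $\M$ is the projection of the acceleration in the cone.
Hence $R$ is second order if and only if $W(V)=V+\frac12P(V^2)+O(\norm V^3)$.
Expanding $f\circ R_X$ for such a retraction gives
\begin{equation}\label{eq:derivs}
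\grad f(X)=G:=P(X^{1/2}CX^{1/2}),\qquad \Hess f(X)[V]=P(G\circ V).
\end{equation}
In particular, $\norm{\Hess f(X)}_{\op}\le\norm G$.
For every retraction, $f(R_X(V))-f(X)=\ip G{W(V)}$ holds exactly.

\subsection{Optimality Conditions and a Convex Potential}

We say that strict complementarity (SC) holds at a solution $Z$ if there is $S\succeq0$ with $S-C\in\T^\perp$, $\ip SZ=0$, and $\rank S+\rank Z=n$.
In this case, $f(X)-f(Z)=\ip SX$ for all $X\in\F$.

For a fixed $Z\in\F$ and for $X\in\M$, define
\[
\tilde Z:=X^{-1/2}ZX^{-1/2},\qquad u(X):=\ip Z{X^{-1}}=\tr\tilde Z,\qquad D(X):=u(X)+\log\det X.
\]
Note that $\tilde Z\succeq0$ and $\tilde Z-I\in\T_X$.
The function $D$ is the Bregman divergence of $-\log\det$ between $Z$ and $X$ without the terms that depend on $Z$ alone, so it is finite for singular $Z$.
If $X_0$ is the analytic center, then $X_0^{-1}\in\T^\perp$ and $u(X_0)=n$.
If $X_0$ is on the central path, then $X_0^{-1}-C/\mu\in\T^\perp$ for some $\mu>0$, and $u(X_0)=n+(f(Z)-f(X_0))/\mu\le n$ whenever $f(Z)\le f(X_0)$.

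\begin{proposition}\label{prop:convex}
We have $\grad D(X)=I-\tilde Z$ and $\ip{\Hess D(X)[V]}V=\ip{\tilde Z}{V^2}$.
Thus $D$ is geodesically convex on $\M$, and $\ip{\grad f(X)}{\grad D(X)}=f(X)-f(Z)$.
\end{proposition}
\begin{proof}
For $W=V+\frac12P(V^2)$, we have
\begin{align*}
D(R_X(V))-D(X)&=\ip{I-\tilde Z}W+\ip{\tilde Z}{W^2}-\tfrac12\norm W^2+O(\norm V^3)\\
&=\ip{I-\tilde Z}V+\tfrac12\ip{\tilde Z}{V^2}+O(\norm V^3),
\end{align*}
where the second equality uses $I-\tilde Z\in\T_X$ to remove $P$.
The last assertion follows from \eqref{eq:derivs}.
\end{proof}

\section{The Method}\label{sec:method}

At $X\in\M$ with radius $\Delta>0$, the trust region subproblem is
\begin{equation}\label{eq:TRS}
\underset{V\in\T_X}{\text{minimize}}\quad m_X(V):=\ip GV+\tfrac12\ip G{V^2}\qquad\text{subject to}\quad\norm V\le\Delta.
\end{equation}
As in \cite{OOTlocal}, its global minimizer is called the exact step.
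Algorithm~1 is the usual RTR, except that we also allow the maximal radius to decrease with $k$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1} (RTR for problem \eqref{prob})

\textbf{Require:} a retraction $R$, maximal radii $\bar\Delta_0\ge\bar\Delta_1\ge\dots>0$, and $\rho'\in(0,1/4)$.

\textbf{Input:} $X_0\in\M$ and $\Delta_0=\bar\Delta_0$.

\textbf{For} $k=0,1,\dots$
\begin{enumerate}
\item Compute the exact step $V_k$ of \eqref{eq:TRS} at $X_k$ with radius $\Delta_k$.
\item Set $\rho_k=\bigl(f(R_{X_k}(V_k))-f(X_k)\bigr)/m_{X_k}(V_k)$.
\item Set $X_{k+1}=R_{X_k}(V_k)$ if $\rho_k>\rho'$, and $X_{k+1}=X_k$ otherwise.
\item Set $\Delta'=\Delta_k/4$ if $\rho_k<1/4$, $\Delta'=2\Delta_k$ if $\rho_k\ge3/4$ and $\norm{V_k}=\Delta_k$, and $\Delta'=\Delta_k$ otherwise. Set $\Delta_{k+1}=\min\{\Delta',\bar\Delta_{k+1}\}$.
\end{enumerate}
\end{minipage}}
\medskip

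We next define a family of retractions for $\norm V\le1/10$.
The operator $A\mapsto P(V\circ A)$ on $\T_X$ has norm at most $\norm V$.
Hence there is a unique $U=U(V)\in\T_X$ with
\begin{equation}\label{eq:U}
U+P(V\circ U)=P(V^2),\qquad\text{and it satisfies}\qquad\norm U\le\tfrac{10}9\norm V^2.
\end{equation}
Starting from $N_0=0$, let
\begin{equation}\label{eq:Rj}
Q_j=P\bigl(\tfrac12V^2+N_j\bigr),\qquad N_{j+1}=2U^2+7Q_j^2,\qquad R^j_X(V)=X^{1/2}(I+V+Q_j)X^{1/2}.
\end{equation}
We write $R^\infty$ for the limit as $j\to\infty$, which exists by Lemma~\ref{lem:retr} below.

We call $R^0$ the quadratic retraction.
For $\T=\Sym^n$, it is the familiar map $X+\xi+\frac12\xi X^{-1}\xi$ of \cite{JVV}.
The other members differ from $R^0$ by $O(\norm V^4)$ and do not depend on the objective.
Each pass through \eqref{eq:Rj} takes one matrix product and one application of the same projector $P$.
For an exact step, $U$ is a by-product of \eqref{eq:TRS}; see Lemma~\ref{lem:step}.

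\section{Convergence Analysis}\label{sec:analysis}

Section~\ref{sec:step} examines one exact step.
Section~\ref{sec:poly} derives the iteration bounds, and Section~\ref{sec:local} determines the local rate.

\subsection{Analysis of the Exact Step}\label{sec:step}

We work under two assumptions.

\begin{assumption}\label{A1}
The function $f$ is not constant on $\M$.
\end{assumption}

\begin{assumption}\label{A2}
There are $\beta\ge0$ and $\Delta_{\max}\in[\bar\Delta_0,1/10]$ with $\beta\Delta_{\max}\le1/20$ such that, for all $X\in\M$ and all $V\in\T_X$ with $\norm V\le\Delta_{\max}$,
\[
W(V)=V+Q,\qquad Q=P\bigl(\tfrac12V^2+N\bigr),\qquad\norm N\le\beta\norm V^3
\]
for some $N=N(X,V)\in\Sym^n$.
\end{assumption}

Assumption~\ref{A1} only excludes a trivial case and means that $G\ne0$ on $\M$.
Assumption~\ref{A2} says that $R$ is second order with a uniform remainder.
For $\norm V=\Delta\le\Delta_{\max}$, it gives
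\begin{equation}\label{eq:sizes}
\norm N\le\Delta^2/20,\qquad\norm Q\le0.55\Delta^2,\qquad0.94\Delta\le\norm W\le1.06\Delta,\qquad\norm{2U^2+7Q^2}_*\le5\Delta^4.
\end{equation}
We call a function $\gamma\ge0$ a \emph{defect bound} for $R$ if, for all $X$ and $V$ as above,
\[
2U^2+7Q^2-N\preceq\gamma(\norm V)\,I.
\]
By \eqref{eq:sizes}, $\gamma(\Delta)=\beta\Delta^3+5\Delta^4$ is always a defect bound.
The retractions \eqref{eq:Rj} have smaller ones.

\begin{lemma}\label{lem:retr}
For $j\in\{0,1,\dots,\infty\}$, the map $R^j$ is a second-order retraction that satisfies Assumption~\ref{A2} with $\beta=1/2$ and $\Delta_{\max}=1/10$, provided that $\bar\Delta_0\le1/10$.
Moreover, $\norm{N_j}_*\le5\norm V^4$, and $\gamma(\Delta)=5\cdot10^{-j}\Delta^4$ is a defect bound.
In particular, $\gamma=0$ for $R^\infty$.
\end{lemma}
\begin{proof}
Let $\Delta=\norm V\le1/10$.
If $\norm{N_j}_*\le5\Delta^4$, then $\norm{Q_j}\le0.55\Delta^2$ and $\norm{N_{j+1}}_*=2\norm U^2+7\norm{Q_j}^2\le5\Delta^4$.
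These bounds hold for all $j$ by induction, and $5\Delta^4\le\Delta^3/2$.
For $j\ge1$,
\[
\norm{N_{j+1}-N_j}\le7(\norm{Q_j}+\norm{Q_{j-1}})\norm{Q_j-Q_{j-1}}\le8\Delta^2\norm{N_j-N_{j-1}}.
\]
Thus $2U^2+7Q_j^2-N_j=N_{j+1}-N_j$ has norm at most $5\cdot10^{-j}\Delta^4$, and $N_j$ converges to a fixed point of the recursion.
The derivative of the recursion with respect to $N_j$ has norm at most $8\Delta^2<1$, so the limit is smooth in $(X,V)$ by the implicit function theorem.
\end{proof}

In the next two lemmas, $V$ is the exact step at $X$ with radius $\Delta\le\Delta_{\max}$, and $X^+=R_X(V)$.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{A1} and~\ref{A2}, we have $\norm V=\Delta$, and the multiplier $\lambda$ of \eqref{eq:TRS} is positive.
With $t:=1/\lambda$,
\begin{equation}\label{eq:step}
tG=U-V,\qquad t\bigl(f(X)-f(X^+)\bigr)\ge(1-2\Delta)\Delta^2.
\end{equation}
Moreover, Algorithm~1 accepts every step, and $\Delta_k=\bar\Delta_k$ for all $k$.
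\end{lemma}
\begin{proof}
The optimality conditions of \eqref{eq:TRS} read $G+P(V\circ G)+\lambda V=0$, $\lambda\ge0$, and $\lambda(\Delta-\norm V)=0$.
Since $\norm{G+P(V\circ G)}\ge0.9\norm G>0$, we obtain $\lambda>0$ and $\norm V=\Delta$.
Both $A=tG$ and $A=U-V$ solve $A+P(V\circ A)=-V$ in $\T_X$, so they coincide.
By \eqref{eq:U} and \eqref{eq:sizes},
\[
t\bigl(f(X)-f(X^+)\bigr)=\ip{V-U}{V+Q}\ge\Delta^2-1.67\Delta^3-0.62\Delta^4\ge(1-2\Delta)\Delta^2.
\]
The same estimate with $N=0$ gives $-t\,m_X(V)\ge0.8\Delta^2$.
Furthermore,
\[
t\,|f(X^+)-f(X)-m_X(V)|=|\ip{U-V}N|\le0.006\Delta^2.
\]
Hence the ratio is at least $0.99$, and the last assertion follows by induction.
\end{proof}

We now define
\begin{equation}\label{eq:E}
B:=\tfrac32V^2-V\circ U+N,\qquad E:=B-W^2(I+W)^{-1}.
\end{equation}
From \eqref{eq:U}, \eqref{eq:step}, and $W=V+Q$, we have
\begin{equation}\label{eq:PB}
W=-tG+P(B).
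\end{equation}
The coefficient $3/2$ in \eqref{eq:E} explains our results.
A Dikin step, a Cauchy step with a second-order retraction, and a step along the gradient flow also have the form \eqref{eq:PB}, where $B$ is, to leading order, $0$, $\frac12V^2$, and $V^2$, respectively.
The exact step is therefore no better an approximation of the flow than the Cauchy step.
However, its error $E\approx\frac12V^2$ has the opposite sign.
By Proposition~\ref{prop:convex}, an error of this sign lowers the potential.
The following lemma makes this precise.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{A1} and~\ref{A2}, let $\gamma$ be a defect bound and let $Z\in\F$.
Then
\begin{equation}\label{eq:identity}
u(X^+)+t\bigl(f(X^+)-f(Z)\bigr)=u(X)-\ip E{\tilde Z}-\tr W+\ip E{I+W},
\end{equation}
and the following hold:
\begin{enumerate}
\item[(i)] $E\succeq-\gamma(\Delta)I$;
\item[(ii)] $-\tr W+\ip E{I+W}\le2\sqrt n\,\Delta$;
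\item[(iii)] $\ip E{I+W}\le\Delta^2$ if $R$ is one of the retractions $R^j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\tilde Z-I-W\in\T_X$, equation \eqref{eq:PB} gives
\[
t\bigl(f(Z)-f(X^+)\bigr)=\ip{tG}{\tilde Z-I-W}=\ip{B-W}{\tilde Z-I-W}.
\]
By \eqref{eq:E}, $B-W=(I+W)^{-1}-I+E$.
We also have
\[
\ip{(I+W)^{-1}-I}{\tilde Z}=u(X^+)-u(X),\qquad\ip{(I+W)^{-1}-I}{I+W}=-\tr W.
\]
Substituting these relations yields \eqref{eq:identity}.

For (i), the inequalities $(V-4U)^2\succeq0$ and $(V-5Q)^2\succeq0$ imply
\[
V\circ U\preceq\tfrac18V^2+2U^2,\qquad W^2\preceq\tfrac65V^2+6Q^2.
\]
Since $\norm W_{\op}\le1/8$, we have $W^2(I+W)^{-1}\preceq\frac87W^2$.
Therefore
\[
E\succeq\bigl(\tfrac32-\tfrac18-\tfrac{48}{35}\bigr)V^2+N-2U^2-\tfrac{48}7Q^2\succeq N-2U^2-7Q^2\succeq-\gamma(\Delta)I.
\]

For (ii) and (iii), note that $\norm B_*\le1.612\Delta^2+\norm N_*$ and $\norm{I+W}_{\op}\le1.106$.
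Hence
\[
\ip E{I+W}=\ip B{I+W}-\norm W^2\le1.106\norm B_*-0.94^2\Delta^2\le0.9\Delta^2+2\norm N_*.
\]
In general, $\norm N_*\le\sqrt n\Delta^2/20$ and $-\tr W\le1.06\sqrt n\Delta$, which gives (ii).
For $R^j$, we have $\norm N_*\le5\Delta^4\le\Delta^2/20$, which gives (iii).
\end{proof}

\subsection{Polynomial Iteration Bounds for Algorithm 1}\label{sec:poly}

A single step may reduce the gap very little.
Such a step has a large $t$ and thus consumes much of the nonnegative quantity $u$.
The next lemma turns this trade-off into a rate.

\begin{lemma}\label{lem:sum}
Let $e_k>0$ and $u_k\ge0$ for $0\le k\le K$.
For $0\le k<K$, let $t_k>0$, $\Delta_k\in(0,1]$, and $\gamma_k\ge0$ satisfy $\sum_{k<K}\gamma_k\le1/2$ and
\[
t_k(e_k-e_{k+1})\ge\Delta_k^2/2,\qquad u_{k+1}+t_ke_{k+1}\le(1+\gamma_k)u_k+2\sqrt n\,\Delta_k.
\]
Then, with $\Lambda=\sum_{k<K}\Delta_k$,
\begin{equation}\label{eq:rate}
e_K\le e_0\exp\Bigl(-\frac{\Lambda^2}{8(u_0+\sqrt n\,\Lambda)}\Bigr).
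\end{equation}
In particular, $e_K\le e^{-L}e_0$ if $\Lambda\ge\Lambda_L$.
\end{lemma}
\begin{proof}
Let $\pi_k=\prod_{i<k}(1+\gamma_i)\in[1,1.65]$.
Dividing the second hypothesis by $\pi_{k+1}$ and summing, we obtain
\[
\sum_{k<K}t_ke_{k+1}\le1.65\,(u_0+2\sqrt n\,\Lambda).
\]
Let $q_k=(e_k-e_{k+1})/e_k\in(0,1)$.
The first hypothesis gives
\[
\frac{\Delta_k^2}{q_k}=\Delta_k^2+\frac{\Delta_k^2e_{k+1}}{e_k-e_{k+1}}\le\Delta_k+2t_ke_{k+1},
\]
so that $\sum_{k<K}\Delta_k^2/q_k\le8(u_0+\sqrt n\Lambda)$.
By the Cauchy--Schwarz inequality, $\Lambda^2\le(\sum q_k)(\sum\Delta_k^2/q_k)$.
Since $e_K/e_0=\prod(1-q_k)\le\exp(-\sum q_k)$, we get \eqref{eq:rate}.
Finally, $\Lambda\ge\Lambda_L$ implies $\Lambda^2\ge\Lambda\Lambda_L\ge8\sqrt nL\Lambda+8u_0L$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{A1} and~\ref{A2}, and let $\gamma$ be a defect bound.
Let $Z\in\F$ satisfy $f(Z)<f(X_0)$, and set $u_0=\ip Z{X_0^{-1}}$.
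If $K\ge1$ and $\sum_{k<K}\gamma(\bar\Delta_k)\le1/2$, then Algorithm~1 satisfies
\[
f(X_K)-f(Z)\le\bigl(f(X_0)-f(Z)\bigr)\exp\Bigl(-\frac{\Lambda^2}{8(u_0+\sqrt n\,\Lambda)}\Bigr),\qquad\Lambda=\sum_{k<K}\bar\Delta_k.
\]
\end{theorem}
\begin{proof}
The numbers $e_k=f(X_k)-f(Z)$ decrease by Lemma~\ref{lem:step}, and we may assume $e_K>0$.
Since $\tilde Z\succeq0$, Lemma~\ref{lem:key}(i) gives $-\ip E{\tilde Z}\le\gamma(\Delta)u(X)$.
By \eqref{eq:step}, \eqref{eq:identity}, and Lemma~\ref{lem:key}(ii), Lemma~\ref{lem:sum} applies with $u_k=u(X_k)$ and $\gamma_k=\gamma(\bar\Delta_k)$.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose Assumption~\ref{A1}.
Let $Z$ be as in Theorem~\ref{thm:main}, let $L\ge1$, and define $\Lambda_L$ by \eqref{eq:Lambda}.
Then $f(X_K)-f(Z)\le e^{-L}(f(X_0)-f(Z))$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\bar\Delta_k\equiv1/10$, $K=\lceil10\Lambda_L\rceil$, and $R=R^j$ with $\log_{10}K\le j\le\infty$;
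\item[(ii)] $R$ satisfies Assumption~\ref{A2}, $\bar\Delta_k\equiv\Delta:=\min\{\Delta_{\max},((4\beta+2)\Lambda_L)^{-1/2}\}$, and $K=\lceil\Lambda_L/\Delta\rceil$.
\end{enumerate}
Moreover, $f(X_k)\to\inf_\F f$, whether or not the infimum is finite or attained, if $R=R^\infty$ and $\bar\Delta_k\equiv\Delta\le1/10$, or if $R=R^0$ and $\bar\Delta_k=(k+1)^{-1/3}/10$.
\end{corollary}
\begin{proof}
In both cases, $\Lambda\ge\Lambda_L$.
The defects sum to at most $5\cdot10^{-4}$ in (i), and to at most $(2\Lambda_L/\Delta)(\beta+\frac12)\Delta^3\le1/2$ in (ii).
In the last statement, the whole series of defects is at most $1/2$ and $\sum_k\bar\Delta_k=\infty$.
Hence $\lim_kf(X_k)\le f(Z)$ for every $Z\in\F$.
\end{proof}

For fixed $\beta$ and $\Delta_{\max}$, case (ii) gives $O(\Lambda_L^{3/2})$ iterations.
The quadratic retraction does considerably better, because the negative part of $E$ in one step is largely repaid in the next.

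\begin{lemma}\label{lem:two}
There are absolute constants $c_1\in(0,1/10]$ and $C_1>0$ with the following property.
Under Assumption~\ref{A1}, let $V$ and $V^+$ be the exact steps with the same radius $\Delta\le c_1$ at $X$ and at $X^+=R^0_X(V)$.
For $Z\in\F$, let $p=\ip{\tilde Z}{V^2}$, and let $p^+$ be the same quantity at $X^+$.
Then
\[
\ip E{\tilde Z}+\tfrac12(p^+-p)\ge-C_1\Delta^6u(X).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\begin{theorem}\label{thm:standard}
There is an absolute constant $c>0$ with the following property.
Suppose Assumption~\ref{A1}, let $Z$ be as in Theorem~\ref{thm:main}, let $L\ge1$, and let $\bar\Lambda\ge\Lambda_L$.
Then Algorithm~1 with $R=R^0$ and $\bar\Delta_k\equiv c\,\bar\Lambda^{-1/5}$ satisfies
\[
f(X_K)-f(Z)\le e^{-L}\bigl(f(X_0)-f(Z)\bigr)\qquad\text{for }K=\lceil\bar\Lambda^{6/5}/c\rceil.
\]
\end{theorem}
\begin{proof}
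Choose $c\le c_1$ with $4C_1c^5\le1/2$, and let $\Delta=c\bar\Lambda^{-1/5}$.
As before, let $e_k=f(X_k)-f(Z)$ and assume $e_K>0$.
Let $p_k$ be the quantity $p$ at $X_k$, and set $\hat u_k=u(X_k)-p_k/2$.
Since $0\le p_k\le\Delta^2u(X_k)$, we have $u(X_k)/2\le\hat u_k\le u(X_k)$.
Identity \eqref{eq:identity}, Lemma~\ref{lem:key}(ii), and Lemma~\ref{lem:two} give
\[
\hat u_{k+1}+t_ke_{k+1}\le(1+2C_1\Delta^6)\hat u_k+2\sqrt n\,\Delta.
\]
We have $\bar\Lambda\le K\Delta\le2\bar\Lambda$, and thus $2C_1K\Delta^6\le4C_1c^5\le1/2$.
Lemma~\ref{lem:sum}, applied to $\hat u_k$, completes the proof.
\end{proof}

\subsection{Local Rate at a Singular Solution}\label{sec:local}

Under Assumption~\ref{A1}, every solution has rank $r<n$.
The following theorem shows that the local rate depends on $n-r$ rather than on $n$.
It also shows that, under SC, a method with bounded steps cannot converge superlinearly per step, in contrast to the case of a solution in the manifold~\cite{OOTlocal}.
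Bounding the number of short steps from below by a Riemannian distance, as in (ii), is an idea of Nesterov and Todd~\cite{NT}.

\begin{theorem}\label{thm:rate}
Suppose Assumption~\ref{A1}, let $Z$ be a solution of rank $r$, and write $e_k=f(X_k)-f(Z)$.
\begin{enumerate}
\item[(i)] Algorithm~1 with $R=R^\infty$ and $\bar\Delta_k\equiv\Delta\le1/10$ satisfies $\dist(X_k,X_{k+1})\le(1+2\Delta)\Delta$ and
\[
\liminf_{k\to\infty}\frac1k\log\frac1{e_k}\ge\frac{(1-6\Delta)\Delta}{\sqrt{n-r}}.
\]
\item[(ii)] If SC holds at $Z$, then every sequence in $\M$ with $\dist(X_k,X_{k+1})\le\ell$ for all $k$ satisfies
\[
\limsup_{k\to\infty}\frac1k\log\frac1{e_k}\le\frac{\ell}{\sqrt{n-r}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

For $\ell=(1+2\Delta)\Delta$, the two bounds differ by a factor of at most $3$, and this factor tends to $1$ as $\Delta\to0$.

\section{Truncated Steps and Nonlinear Problems}\label{sec:other}

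\subsection{Failure of Truncated Conjugate Gradient Steps}

RTR is commonly implemented with the tCG method~\cite{Steihaug,ABG}, which we take without preconditioning and started at zero.
Near nonisolated minima inside a manifold, Rebjock and Boumal showed that tCG retains fast convergence in situations where exact steps can fail~\cite{RB1,RB2}.
For \eqref{prob}, the roles are reversed.
The failure below is of the same kind as that of affine scaling in \cite{Mura}.

Consider the problem
\begin{equation}\label{eq:example}
\text{minimize}\quad X_{11}-X_{22}\qquad\text{subject to}\quad X\in\Sym^2,\quad\tr X=1,\quad X\succeq0.
\end{equation}
Its optimal value is $-1$, and SC holds at its unique solution $\diag(0,1)$.

\begin{theorem}\label{thm:tcg}
Apply Algorithm~1 to \eqref{eq:example} with tCG steps in place of exact steps.
Suppose Assumption~\ref{A2}, and let $\bar\Delta_k=\bar\Delta_0(k+1)^{-\alpha}$ with $0\le\alpha<1/2$.
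Then there is $\delta_*>0$ such that, from every $X_0\in\M$ with $|f(X_0)|<1/4$ and $\det X_0<\delta_*^2$, the iterates converge to a matrix $\bar X$ with $f(\bar X)\ge-1/2$.
Moreover, $\norm{\grad f(X_k)}\to0$ and $\norm{\Hess f(X_k)}_{\op}\to0$.
For $\alpha=0$, one can take $\delta_*=\bar\Delta_0/400$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tcg}.
\end{proof}

The theorem covers both configurations in the last statement of Corollary~\ref{cor:main}.
In each of them, changing only the subproblem solver turns convergence into failure.
The failing iterates eventually pass first- and second-order Riemannian stopping tests with any positive tolerances.

\subsection{Application to Nonlinear Convex Problems}

Let $\varphi\colon\Sym^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and convex in the Euclidean sense.
By adding an indicator function, we may include the problem of \cite{OOTlocal} on the positive definite cone whenever its objective is convex and its constraints define a closed convex set.
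The test problem there, $\min\frac12\norm{X-A}^2$ over entrywise nonnegative $X$, is an example for every matrix $A$.

We consider the trust region iteration whose model is the objective itself:
\begin{equation}\label{eq:ball}
X_{k+1}\in\operatorname{argmin}\{\varphi(Y):Y\succ0,\ \dist(Y,X_k)\le\Delta_k\}.
\end{equation}
This is a Riemannian version of the ball optimization oracle of \cite{Carmon}.
A minimizer exists because the ball is compact.

\begin{theorem}\label{thm:ball}
Let $X_0\succ0$ and $Z\succeq0$ satisfy $\varphi(Z)<\varphi(X_0)<\infty$, and let $\Delta_k\in(0,1]$.
Then the iterates \eqref{eq:ball} satisfy \eqref{eq:rate} for all $K\ge1$, with $e_k=\varphi(X_k)-\varphi(Z)$ and $u_0=\ip Z{X_0^{-1}}$.
\end{theorem}
\begin{proof}
The numbers $e_k$ are nonincreasing, and we may assume $e_K>0$.
Fix $k<K$ and write $X$, $X^+$, and $\Delta$ for $X_k$, $X_{k+1}$, and $\Delta_k$.
Moving from $X^+$ toward $Z$ decreases $\varphi$, so $X^+$ lies on the boundary of the ball.
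For $Y\in\Sym^n$, let $\hat Y=(X^+)^{-1/2}Y(X^+)^{-1/2}$, and set
\[
H=\log\hat X,\qquad a(Y)=\ip H{\hat Y-I}.
\]
Then $\norm H=\Delta$, and the derivative of $\frac12\dist(\cdot,X)^2$ at $X^+$ along $Y-X^+$ is $-a(Y)$.
Since $h(e^h-1)\ge h^2/2$ for $|h|\le1$, we have $a(X)\ge\Delta^2/2$.

If $a(Y)>0$, the segment from $X^+$ to $Y$ starts inside the ball, so $\varphi(Y)\ge\varphi(X^+)$ by convexity.
Replacing $Y$ by $(1-\tau)Y+\tau X$ and letting $\tau\downarrow0$ extends this inequality to $a(Y)\ge0$.
Thus $X^+$ minimizes $\varphi$ subject to $a\ge0$, and $X$ is a Slater point of this convex problem.
Hence there is $\lambda\ge0$ with
\[
\varphi(Y)-\varphi(X^+)\ge\lambda\,a(Y)\qquad\text{for all }Y\in\Sym^n.
\]
Taking $Y=Z$ shows $\lambda>0$.
Let $t_k=1/\lambda$.
The choice $Y=X$ gives $t_k(e_k-e_{k+1})\ge\Delta^2/2$.
The choice $Y=Z$, together with $H\succeq I-e^{-H}$ and $\hat Z\succeq0$, gives
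\[
t_ke_{k+1}\le\tr H-\ip{I-e^{-H}}{\hat Z}\le\sqrt n\,\Delta+\ip Z{X^{-1}}-\ip Z{(X^+)^{-1}}.
\]
Lemma~\ref{lem:sum} applies with $u_k=\ip Z{X_k^{-1}}$ and $\gamma_k=0$.
\end{proof}

This rate involves no smoothness constant, growth condition, or constraint qualification.
It does not account for the cost of solving \eqref{eq:ball}.

\section{Conclusion}\label{sec:concl}

With exact steps and suitable radii, RTR under the affine-invariant metric solves semidefinite programs without a barrier.
From a central initial point, it needs $O(\sqrt nL)$ iterations with the corrected retraction and $O((\sqrt nL)^{6/5})$ iterations with the quadratic one.
With tCG steps, it can converge to a nonoptimal point.
Three questions remain open.
\begin{enumerate}
\item \textbf{The quadratic retraction with a fixed radius:}
Our results for $R^0$ need a radius that depends on the target accuracy or decreases with $k$.
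We have not proved convergence for $R^0$ with a radius that is an absolute constant.
\item \textbf{Convergence of the iterates:}
The bounds concern objective values.
We do not know whether $X_k$ converges when the solution is not unique.
\item \textbf{Quadratic models of nonlinear objectives:}
A nonlinear convex problem is covered either by \eqref{eq:ball} or, when one exists, through a reformulation as \eqref{prob}.
The behavior of RIPTRM applied directly to such a problem with a singular solution is not settled here.
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

A congruence $X\mapsto AXA^\top$, applied to $\T$, $Z$, and the iterates, together with $C\mapsto A^{-\top}CA^{-1}$, changes all the scaled matrices at a given iterate by one orthogonal similarity.
The quantities in the lemma are thus unchanged, and we may assume $X=I$.
Then $\tilde Z=Z$, and we may also assume $C=G$, because $C-G\in\T^\perp$.
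Let $Y=X^+=I+W$ and $u=\tr Z$.
A superscript $+$ marks quantities at $Y$.
All implied constants below are absolute, and matrix remainders are measured in the Frobenius norm.

\emph{Step 1: estimates in norm.}
The map $A\mapsto Y^{-1/2}AY^{-1/2}$ is within $O(\Delta)$ of the identity in operator norm and carries $\T$ onto $\T_Y$.
Hence $\norm{P^+-P}_{\op}=O(\Delta)$, and $G^+=P^+(Y^{1/2}GY^{1/2})=G+O(\Delta\norm G)$.
By \eqref{eq:step}, both $t\norm G$ and $t^+\norm{G^+}$ equal $\Delta(1+O(\Delta))$.
Using \eqref{eq:U} and \eqref{eq:step} at both points, we obtain
\begin{equation}\label{eq:close}
t^+/t=1+O(\Delta),\quad V^+=V+O(\Delta^2),\quad U=P(V^2)+O(\Delta^3),\quad U^+=U+O(\Delta^3).
\end{equation}
Let $G'=Y^{-1/2}G^+Y^{-1/2}$, so that $tG'=-V+O(\Delta^2)$.
By the definition of $G^+$, we have $G'-G\in\T^\perp$ and $YG'Y\in\T$.
Therefore
\begin{equation}\label{eq:YGY}
tYG'Y=P\bigl(tG'+2W\circ tG'+tWG'W\bigr)=tG-2P(V^2)+O(\Delta^3)=-V-U+O(\Delta^3).
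\end{equation}

\emph{Step 2: estimates weighted by $Z$.}
For square matrices, define $(A,A')=\tr(AZA'^\top)$ and $|A|=(A,A)^{1/2}=\norm{AZ^{1/2}}$.
Then $|A'A|\le\norm{A'}_{\op}|A|$ and $|A|\le\norm A\sqrt u$.
Let
\[
\varrho=\Delta|V|+\Delta^3\sqrt u,
\]
and write $A\approx A'$ if $|A-A'|=O(\varrho)$.
Two rules follow.
First, $O(\Delta^3)\approx0$.
Second, $A'A\approx0$ whenever $\norm{A'}_{\op}=O(\Delta)$ and $A=\pm V+O(\Delta^2)$.

The second rule gives $tYG'Y\approx tG'Y=tG'+(tG')W\approx tG'$.
Thus $tG'\approx-V-U$ by \eqref{eq:YGY}.
From $V^+=U^+-t^+G^+$ and \eqref{eq:close}, we deduce
\[
V^+Y^{-1/2}=U^+Y^{-1/2}-\frac{t^+}tY^{1/2}\,tG'\approx U-tG'\approx V+2U.
\]
Similarly, $Y^{-1/2}W\approx W=V+\frac12P(V^2)\approx V+\frac12U$.

\emph{Step 3: cancellation.}
We have $p=|V|^2$ and $p^+=|V^+Y^{-1/2}|^2$.
Since $N=0$, we also have $\ip EZ=\frac32|V|^2-(V,U)-|Y^{-1/2}W|^2$.
By Step~2, $\ip EZ+\frac12(p^+-p)$ equals
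\[
\tfrac32|V|^2-(V,U)-|V+\tfrac12U|^2+\tfrac12|V+2U|^2-\tfrac12|V|^2=\tfrac12|V|^2+\tfrac74|U|^2
\]
up to an error $O(\varrho(|V|+|U|+\varrho))$.
By Young's inequality, this error is at most $\frac14(|V|^2+|U|^2)+O(\varrho^2)$ in absolute value.
Finally, $\varrho^2\le2\Delta^2|V|^2+2\Delta^6u$.
If $c_1$ is small enough, the term $O(\Delta^2|V|^2)$ is at most $\frac14|V|^2$, and only $O(\Delta^6u)$ remains.
\qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

We use the trace inequality $\ip A{A'}\ge\sum_ia_ia'_i$ for symmetric matrices, where the eigenvalues $a_i$ of $A$ are in decreasing order and the eigenvalues $a_i'$ of $A'$ are in increasing order.
For $X\in\M$, let $x_1\ge\dots\ge x_n$ be the eigenvalues of $X_0^{-1/2}XX_0^{-1/2}$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tail}
\sum_{i>r}\log x_i\ge-\sqrt{n-r}\,\dist(X_0,X).
\end{equation}
Note that $e_k>0$ for all $k$, since no point of $\M$ is optimal.

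(i) From $|\log(1+w)|\le|w|/(1-|w|)$ and \eqref{eq:sizes}, each step satisfies
\[
\dist(X,X^+)=\norm{\log(I+W)}\le\frac{\Delta(1+0.55\Delta)}{1-1.06\Delta}\le(1+2\Delta)\Delta.
\]
Since $-\tr W\le-\log\det(I+W)$ and $\gamma=0$, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:Ddec}
D(X_{k+1})+t_ke_{k+1}\le D(X_k)+\Delta^2.
\end{equation}
Let $z_1\ge\dots\ge z_r$ be the positive eigenvalues of $X_0^{-1/2}ZX_0^{-1/2}$.
The trace inequality, the bound $z/x+\log x\ge1+\log z$, and \eqref{eq:tail} yield
\[
D(X)-\log\det X_0\ge\sum_{i\le r}(1+\log z_i)-\sqrt{n-r}\,\dist(X_0,X).
\]
Summing \eqref{eq:Ddec}, we obtain
\[
\sum_{k<K}t_ke_{k+1}\le K\bigl(\sqrt{n-r}\,(1+2\Delta)\Delta+\Delta^2\bigr)+O(1)\qquad\text{as }K\to\infty.
\]
Let $q_k=(e_k-e_{k+1})/e_k$.
By \eqref{eq:step}, $1/q_k\le1+t_ke_{k+1}/((1-2\Delta)\Delta^2)$, and hence
\[
\sum_{k<K}\frac1{q_k}\le K\,\frac{(1+4\Delta)\sqrt{n-r}}{(1-2\Delta)\Delta}+O(1).
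\]
The assertion follows from $\log(e_0/e_K)\ge\sum_{k<K}q_k\ge K^2/\sum_{k<K}q_k^{-1}$ and $(1-2\Delta)/(1+4\Delta)\ge1-6\Delta$.

(ii) Let $S$ be the matrix in the definition of SC, and let $s>0$ be the smallest positive eigenvalue of $X_0^{1/2}SX_0^{1/2}$, which has rank $n-r$.
The trace inequality, the arithmetic--geometric mean inequality, and \eqref{eq:tail} at $X=X_k$ give
\[
e_k=\ip S{X_k}\ge s\sum_{i>r}x_i\ge s\,(n-r)\exp\Bigl(-\frac{k\ell}{\sqrt{n-r}}\Bigr).
\]
Taking logarithms completes the proof.
\qed

\section{Proof of Theorem~\ref{thm:tcg}}\label{app:tcg}

\emph{Step 1: the tCG step.}
The first tCG direction is $-G$, and the curvature along it is $\tr G^3\le\norm G^3$.
Either this curvature is nonpositive, or the minimizer of the model along $-G$ has norm at least $1>\Delta$.
In both cases, tCG returns $V=-\Delta G/\norm G$.
We have $-m_X(V)\ge0.95\Delta\norm G$ and $|f(X^+)-f(X)-m_X(V)|=|\ip GN|\le0.005\Delta\norm G$.
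Hence every step is accepted and decreases $f$, and $\Delta_k=\bar\Delta_k$.

\emph{Step 2: one iteration near the boundary.}
Let $\delta=\sqrt{\det X}$, and suppose that $|f(X)|\le1/2$ and $\delta\le\Delta/100$.
We claim that
\begin{equation}\label{eq:jam}
\sqrt{\det X^+}\le e^{-\Delta^2/30}\,\delta,\qquad f(X)-f(X^+)\le3\delta\Delta,\qquad\norm{X^+-X}\le2\delta\Delta.
\end{equation}
In an orthonormal eigenbasis of $X$, write
\[
X=\diag(x_1,x_2),\qquad C=\begin{pmatrix}c&s\\ s&-c\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
where $x_1\ge x_2$ and $c^2+s^2=1$.
Then $x_2\le2\delta^2$.
From $f(X)=c(x_1-x_2)$ and $(x_1-x_2)^2=1-4\delta^2\ge3/4$, we get $s^2\ge2/3$.
The space $\T_X$ is the orthogonal complement of $X$, so
\[
G=P(X^{1/2}CX^{1/2}-cX)=\delta sJ+P\bigl(\diag(0,-2cx_2)\bigr).
\]
The last term is diagonal and has norm at most $4\delta^2$.
Thus $\delta\le\norm G\le2\delta$, and $V=wJ+V'$ with $w^2\le\Delta^2/2$ and a diagonal matrix $V'$ satisfying $\norm{V'}\le4\delta\Delta\le0.04\Delta^2$.

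The matrix $P(I)=I-X/\norm X^2$ is diagonal, and $\tr P(I)=\norm{P(I)}^2=2-\norm X^{-2}\le1$.
The diagonal part of $V^2$ is $w^2I+V'^2$.
By \eqref{eq:sizes},
\[
\tr W=\tr V'+\ip{P(I)}{\tfrac12V^2+N}\le0.057\Delta^2+\tfrac12(w^2+\norm{V'}^2)+0.05\Delta^2\le0.36\Delta^2,
\]
and $|\tr W|\le0.057\Delta^2+\norm Q\le\Delta^2$.
Since $W$ is $2\times2$,
\[
\det(I+W)=1+\tr W+\tfrac12\bigl((\tr W)^2-\norm W^2\bigr)\le1+0.36\Delta^2-0.43\Delta^2\le e^{-\Delta^2/15}.
\]
This is the first inequality in \eqref{eq:jam}.
The second follows from $f(X)-f(X^+)\le\norm G\norm W$.
For the third, the matrix $X^+-X=X^{1/2}WX^{1/2}$ has trace zero, off-diagonal entries $\delta W_{12}$, and $(2,2)$ entry $x_2W_{22}$.

\emph{Step 3: induction.}
Let $b_k=\exp(-\sum_{i<k}\bar\Delta_i^2/30)$.
Since $\alpha<1/2$, this sequence decays faster than every power of $k$.
We can therefore choose $\delta_*>0$ with
\[
\delta_*b_k\le\bar\Delta_k/100\quad\text{for all }k,\qquad3\delta_*\sum_{k\ge0}\bar\Delta_kb_k\le1/4.
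\]
For $\alpha=0$, the series is at most $31/\bar\Delta_0$, so $\delta_*=\bar\Delta_0/400$ is admissible.
By \eqref{eq:jam} and induction, $\sqrt{\det X_k}\le\delta_*b_k$ and $-1/2<f(X_k)<1/4$ for all $k$.
The increments $\norm{X_{k+1}-X_k}$ are summable, so $X_k$ converges to some $\bar X$ with $f(\bar X)\ge-1/2$.
Finally, $\norm{\Hess f(X_k)}_{\op}\le\norm{\grad f(X_k)}\le2\delta_*b_k\to0$.
\qed

\end{document}
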